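\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\overline w}
\newcommand{\tO}{\widetilde O}
\newcommand{\cT}{\mathcal T}
\newcommand{\X}{\mathsf X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}

\title{Gradient Descent Learns Features from Start to Finish ---\\
Nearly Linear Convergence for Regularized Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Ge (2024) showed that an overparametrized two-layer ReLU network can recover the neurons of a teacher network whose output weights have both signs. Their algorithm freezes the first layer and solves a convex program in the middle of training, and their bound for reaching loss $\eps$ in dimension $d$ is of order $d^3\eps^{-8}$ steps. We remove the convex program and make the dependence on $\eps$ polylogarithmic. Under the same assumptions, and with a width bound of the same form, gradient descent that updates both layers at every step reaches loss $\eps$ in $O(\log^2(1/\eps))$ steps, with constants that depend only on the teacher. The proof has two new ingredients. A dilation argument shows that signed networks have no spurious stationary points of small loss, even without weight decay. A contraction estimate for clusters of neurons shows that occasional very long steps are safe.
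\end{abstract}

\section{Introduction}

In a teacher-student problem, the strongest form of feature learning is recovery: every student neuron either turns to the direction of a teacher neuron or disappears. Kernel analyses cannot explain recovery, because they keep the neurons near their initialization \citep{jacot,lazy}. One large gradient step finds the span of the teacher neurons \citep{damian}, but not the individual directions.

\citet{zg} proved recovery for separated teacher neurons with output weights of both signs, at a width that depends on neither the accuracy nor the dimension. Their result has two limitations. First, they pass from the initial step to the local regime by solving a Lasso problem over frozen features and then rescaling the layers. They leave open whether training both layers through this period converges. Second, their local rate is a large polynomial in $1/\eps$. Some slowdown is expected, since with a constant step size and no regularization, even one surplus neuron destroys linear convergence \citep{xudu}. This leads to the question:
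\begin{center}
\emph{Can gradient steps alone recover the teacher, and at a nearly linear rate?}
\end{center}
We answer both parts positively.

\begin{theorem}[Informal]
In the setting of \citet{zg}, suppose the student is wider than a threshold that depends only on the teacher. With a schedule of step sizes and weight decay fixed in advance, gradient descent on both layers reaches loss $\eps$ in $O(\log^2(1/\eps))$ steps. The parameters converge, and in the limit each student neuron is aligned with a teacher neuron or is zero.
\end{theorem}

The obstacle in the middle of training is cancellation. A network can have small loss while carrying a large amount of positive and negative mass that nearly cancels. The convex program of \citet{zg} removes this mass. We show that it can be left in place, because it does not trap gradient descent. The obstacle at the end is that the loss is very flat in the directions that spread a cluster of student neurons. We show that the clusters remain tight enough to allow steps of length about $\eps^{-1/2}$.

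\subsection{Related works}

\paragraph{Local loss landscape}
\citet{zgj} proved local convergence at any overparametrization when the output weights are positive. \citet{zg}, the closest work, allow both signs but require the regularized loss to be within about $\lambda^{9/5}$ of its minimum, where $\lambda$ is the weight decay. This forces the parameter norm to be nearly minimal. Our landscape theorem depends on the norm only through its logarithm and includes $\lambda=0$. \citet{skip} exclude spurious local minima at every loss level, for planar teachers and nonnegative output weights. \citet{chizat} and \citet{as} obtain linear convergence to a regularized minimizer under non-degeneracy conditions, which we do not assume.

\paragraph{Global convergence}
Mean-field results such as \citet{cb} identify the limit of an infinite-width flow, provided that it converges. \citet{cccf} give rates for infinite-width networks and targets with a density. \citet{llww} describe the global dynamics for two neurons. These results do not cover finite students and general separated, signed teachers.

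\paragraph{Long steps}
The idea of following many short steps by one long step is taken from \citet{ddj}. They obtain a local $\log^2(1/\eps)$ bound with Polyak steps under fourth-order growth, and also treat two ReLU students learning one neuron. \citet{wcf} apply their method to Gaussian mixtures. We need a different analysis: our loss has limited smoothness, neurons may vanish, and the constants must not depend on the width.

\paragraph{Borrowed techniques}
Our first step follows \citet{damian} and \citet{zg}. Average neurons, and the sign of the remainder around a teacher neuron, come from \citet{zgj}. High-degree dual certificates and test functions come from \citet{zg}, who build on \citet{poon}. The beginning of Stage~2 is a standard lazy-training comparison argument \citep[e.g.,][]{jt}. The landscape proof adapts two ideas from elliptic equations, dilation identities \citep{poho} and hole filling \citep{widman}.

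\section{Preliminary}\label{sec:prelim}

\paragraph{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\bw=w/|w|$, and $\angle(w,u)=\arccos|\bw\cdot\overline u|\in[0,\pi/2]$. The norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$ are those of $L^2(N(0,I_d))$.

\paragraph{Teacher-student setup}
The model, assumptions, loss and initialization are those of \citet{zg}. Let $x\sim N(0,I_d)$ and $\sigma(t)=\max\{t,0\}$. The teacher and the student are
\[
f_*(x)=\sum_{i=1}^{m_*}a_i^*\sigma(w_i^*\cdot x)+w_0^*\cdot x+b_0^*,\qquad
f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j\cdot x)+\alpha+\beta\cdot x,
\]
where $|w_i^*|=1$, $a_i^*\ne0$ and $\theta=(a,W,\alpha,\beta)$. Put $s_i=\sign(a_i^*)$.

\begin{assumption}\label{a1}
The span $S_*$ of $w_1^*,\dots,w_{m_*}^*$ has dimension $r\ll d$.
\end{assumption}
\begin{assumption}\label{a2}
For some $\Delta\in(0,\pi/2]$, $\angle(w_i^*,w_{i'}^*)\ge\Delta$ whenever $i\ne i'$.
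\end{assumption}
\begin{assumption}\label{a3}
$H=\sum_ia_i^*w_i^*w_i^{*\top}$ has rank $r$. Its smallest nonzero singular value is $\kappa$.
\end{assumption}

Let $P_*\ge2$ be an upper bound on $m_*$, $1/\Delta$, $1/\kappa$ and all $|a_i^*|^{\pm1}$. The symbols $O_*,\Omega_*,\Theta_*$ hide factors $P_*^{\pm O(1)}$, and $A\lesssim B$ means $A\le O_*(1)B$. Plain $O,\Omega,\Theta$ hide absolute constants. A quantity is \emph{small} if it is at most $P_*^{-C}$ for a sufficiently large absolute constant $C$. As in \citet{zg}, Assumption~\ref{a1} is read as $d\ge d_0$ for a threshold $d_0=O_*(1)$.

\paragraph{Loss and algorithm}
The labels are preprocessed to $\tilde f_*=f_*-\E f_*-\E[f_*x]\cdot x$. Define
\[
L=\|f-\tilde f_*\|^2,\qquad N=\tfrac12(|a|^2+|W|^2),\qquad L_\lambda=L+\lambda N,\qquad
\zeta_\lambda=L+\lambda(N-N_*),
\]
where $N_*=\sum_i|a_i^*|$. With $\psi_w(x)=\frac12|w\cdot x|-|w|/\sqrt{2\pi}$, the loss splits as
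\begin{equation}\label{eq:split}
L=\|R\|^2+(\alpha-\hat\alpha)^2+|\beta-\hat\beta|^2,\qquad
R=\sum_ja_j\psi_{w_j}-\sum_ia_i^*\psi_{w_i^*},
\end{equation}
where $\hat\alpha=-\sum_ja_j|w_j|/\sqrt{2\pi}$ and $\hat\beta=-\frac12\sum_ja_jw_j$. We write $\rho=\|R\|$. A \emph{head step} is a gradient step of size $1/2$ on $(\alpha,\beta)$. By \eqref{eq:split} it sets $(\alpha,\beta)=(\hat\alpha,\hat\beta)$.

The width $m$ is even. For $j\le m/2$ we draw independently $a_j$ uniform on $\{\pm\sqrt d\}$ and $w_j$ uniform on the sphere of radius $m^{-1/2}$. We set $(a_{j+m/2},w_{j+m/2})=(-a_j,w_j)$, $\alpha=0$ and $\beta=0$.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.}

\emph{Stage 1.} Take one step $\theta\leftarrow\theta-\eta_1\nabla L_{\lambda_1}(\theta)$, with $\lambda_1=1/\eta_1$.

\emph{Stage 2.} Take $T_2$ steps $\theta\leftarrow\theta-\eta_2\nabla L_{\lambda_2}(\theta)$.

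\emph{Stage 3.} Take a head step. In epoch $k=0,1,\dots$, put $\lambda=2^{-k}\lambda_3$ and repeat the following $n_{\rm L}$ times: take $\lceil n_{\rm S}\log(1/\lambda)\rceil$ short steps of size $\eta_3$, then one long step of size $\gamma/\lambda$. Each short or long step is a gradient step of $L_\lambda$ on $(a,W)$, followed by a head step.
\end{minipage}}\end{center}

\paragraph{Measuring recovery}
Call $\theta$ \emph{dominated} if $|a_j|\le|w_j|$ for all $j$. All iterates after Stage~1 will be dominated. Neurons with $w_j=0$ then stay at zero, and we omit them throughout. Let $\cT_i$ be the set of students whose nearest teacher in angle is $w_i^*$, with ties broken arbitrarily. For $j\in\cT_i$, let $w_j^\pm\in\{w_j,-w_j\}$ satisfy $w_j^\pm\cdot w_i^*\ge0$, and put
\[
t_j=\frac{a_j}{|w_j|},\qquad d_j=\angle(w_j,w_i^*)+|t_j-s_i|,\qquad
D_q=\sum_j|w_j|^2d_j^q,\qquad v_i=\sum_{j\in\cT_i}a_jw_j^\pm-a_i^*w_i^*.
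\]
Thus $D_1$ measures misalignment, wrong signs and imbalance, and $v_i$ is the error of the average neuron.

\section{Main results}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3} there are $\eps_0=\Theta_*(1)$ and $m_0=(1/\eps_0)^{O(r)}$ with the following property. For $\delta\in(0,1)$ and $m\ge m_0\log(2/\delta)$, Algorithm~1 has a schedule, depending only on $P_*$, $r$ and $m$, such that with probability at least $1-\delta$, for every $\eps\in(0,1/2)$, all iterates after
\[
T=(1/\eps_0)^{O(r)}+O_*\big(\log^2(1/\eps)\big)
\]
steps satisfy $L\le\eps$, $D_1\le\sqrt\eps$ and $\max_i|v_i|\le\sqrt\eps$. The parameters converge, and in the limit each student neuron is zero or has angle zero with a teacher neuron.
\end{theorem}

The main theorem of \citet{zg} uses the convex stage and takes $O_*(\eta^{-1}\eps^{-2})$ steps. Its last stage requires $\eta\le O_*(\eps^6d^{-3})$, which gives the count $d^3\eps^{-8}$. Our $T$ depends on neither $d$ nor $m$. Its first term is polynomial in $m_0$. A cost polynomial in the width is also present in their convex stage, whose step size scales with $1/m$.

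Stage~3 uses long steps and a separate step size for $(\alpha,\beta)$. Both serve only to gain speed, and neither is needed to remove the convex program.

\begin{theorem}[Simpler schedules]\label{thm:var}
In the setting of Theorem~\ref{thm:main}, on the same event:
\begin{enumerate}
\item[(i)] If each epoch of Stage~3 consists of $O_*(1/\lambda)$ short steps and no long step, then $L\le\eps$ after $(1/\eps_0)^{O(r)}+O_*(\eps^{-1/2})$ steps.
\item[(ii)] If Stage~3 is replaced by repeated runs of Stage~2 with halving weight decay, then $L\le\eps$ after $(1/\eps_0)^{O(r)}+O_*(\eps^{-9})$ steps. Here every update has the form $\theta\leftarrow\theta-\eta_t\nabla L_{\lambda_t}(\theta)$.
\end{enumerate}
\end{theorem}

Stage~2 rests on the following result, which holds for every width and dimension.

\begin{theorem}[Landscape of signed networks]\label{thm:land}
There is an absolute constant $C$ such that, under Assumption~\ref{a2}, if
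\[
0<\rho\le\big(P_*\log(3+N)\big)^{-C}\qquad\text{and}\qquad0\le\lambda\le\rho^{21/20},
\]
then $|\nabla L_\lambda|\ge\Omega(\rho^3/(N+1))$. In particular, the unregularized loss has no stationary point with $0<L\le(P_*\log(3+N))^{-2C}$.
\end{theorem}

\section{Proof overview}

Fix a small $\eps_0=\Theta_*(1)$ and set
\[
d_0=\eps_0^{-2},\qquad N_0=\eps_0^{-2r-3},\qquad m_0=N_0^3,\qquad\eta_1=\sqrt{N_0/m},\qquad\lambda_2=\eps_0/N_0.
\]

\subsection{Stage 1}
The first step places a fixed fraction of the neurons near each teacher direction. We choose its size so that the first layer becomes large.

\begin{lemma}[Stage 1]\label{lem:s1}
With probability at least $1-\delta$, after Stage~1 the parameter is dominated, $(\alpha,\beta)=0$, $N\lesssim N_0$ and $|a|+L\lesssim1$. Moreover, there are disjoint sets $J_1,\dots,J_{m_*}$, each of size at least $\eps_0^{2r}m/4$, such that $\angle(w_j,w_i^*)\lesssim\eps_0$ and $|w_j|\gtrsim\eta_1$ for $j\in J_i$.
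\end{lemma}

\subsection{Stage 2}
Because the first layer is large, the loss falls to $O_*(\eps_0)$ while that layer moves little relative to its size. After this point we do not track the trajectory. The loss remains below the threshold of Theorem~\ref{thm:land}, so gradient descent cannot stall until weight decay has removed the excess norm. The logarithmic dependence on $N$ is essential here, since $N$ is as large as $(1/\eps_0)^{O(r)}$.

\begin{lemma}[Stage 2]\label{lem:s2}
Given the conclusion of Lemma~\ref{lem:s1}, Stage~2 with suitable $\eta_2=\Theta_*(\lambda_2)$ and $T_2=O_*(\lambda_2^{-9})$ ends at a dominated parameter with $L\lesssim\lambda_2$ and $N-N_*\lesssim\lambda_2^{1/21}$.
\end{lemma}

\subsection{Stage 3}
The last stage uses only Assumption~\ref{a2} and works at any width.

\begin{lemma}[Stage 3]\label{lem:s3}
There are $\eta_3,\gamma,\lambda_3,n_{\rm S},n_{\rm L}=\Theta_*(1)$ with the following property. If Stage~3 starts at a dominated parameter with $L\le\lambda_3^6$ and $N-N_*\le\lambda_3^3$, then throughout the epoch with weight decay $\lambda$,
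\[
\sqrt L+D_1+\max_i|v_i|\lesssim\lambda,
\]
and the parameters converge. The displayed bound also holds for the schedule of Theorem~\ref{thm:var}(i).
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:var}(i)]
Choose $\eps_0$ after $\lambda_3$, so that the output of Lemma~\ref{lem:s2} meets the hypothesis of Lemma~\ref{lem:s3}. The required bounds hold once $\lambda/\sqrt\eps$ is small. This takes $O_*(\log(1/\eps))$ epochs. An epoch costs $O_*(\log(1/\lambda))$ steps, or $O_*(1/\lambda)$ without long steps. Finally, $D_1\to0$ gives the statement about the limit.
\end{proof}

The three lemmas are proved in Appendices~\ref{app:s1}, \ref{app:s2} and~\ref{app:s3}. Theorem~\ref{thm:var}(ii) is proved in Appendix~\ref{app:s2}.

\section{Descent direction in the middle of training (Stage 2): the benefit of dilation}

We explain the idea behind Theorem~\ref{thm:land}. The proof is in Appendix~\ref{app:land}.

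Consider a tight cluster around a teacher direction $e$, with the correct average neuron. The leading singularity of the ReLU kernel is cubic in the angle. Dilating the cluster about $e$ by a factor $s$ should therefore multiply the loss by about $s^3$, whatever the signs of the neurons. So we contract \emph{all} neurons near $e$, including those with the wrong sign.

With several teachers the contraction must be cut off away from $e$. Bounding the cutoff error by the total mass would be useless, so we bound it by the residual itself. This takes three steps at an approximate stationary point.
\begin{enumerate}
\item Stationarity under rescaling of neurons forces almost all of $R$ into high Hermite degrees (Lemma~\ref{lem:high}).
\item The part of $R$ generated near $e$ then concentrates where $|e\cdot x|$ is small (Lemma~\ref{lem:slab}).
\item Summation by parts in the Hermite basis recovers the cubic scaling, with errors controlled by the first two steps (Lemma~\ref{lem:dil}).
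\end{enumerate}
The total mass only ever multiplies exponentially small tails. This is why it enters through a logarithm.

\section{Structure of the clusters (Stage 3): why long steps are safe}

When $\zeta_\lambda\lesssim\lambda^2$, a dual certificate gives $D_2\lesssim\lambda$. Apart from the directions that move the average neurons, the curvature of the loss is controlled by $\lambda+D_1$. The certificate gives only $D_1\lesssim\sqrt\lambda$, whereas a step of length $1/\lambda$ requires $D_1\lesssim\lambda$.

We obtain this stronger bound from the dynamics. Up to small errors, the neurons of one cluster follow the gradient of a common convex function, which the cluster itself generates. Their mean pairwise distance $S$ therefore decreases at rate $\Omega_*(S^2)$, while the other forces increase it at rate $O_*(\lambda(D_1+\lambda))$. This keeps $D_1\lesssim\lambda$ (Lemma~\ref{lem:pot}). In that regime $|\nabla L_\lambda|^2\gtrsim\lambda^3$ whenever $\zeta_\lambda\ge\lambda^2/2$ (Lemma~\ref{lem:grad}). Short steps bring the average neurons to equilibrium (Lemma~\ref{lem:fast}), and each long step then gains $\Omega_*(\lambda^2)$. Hence $O_*(1)$ long steps suffice to halve $\lambda$.

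\section{Conclusion}

Gradient descent with weight decay recovers a separated, signed teacher without a convex intermediate stage, and a fixed schedule makes its convergence nearly linear. As in \citet{zg}, we work with the population loss, and the required width is exponential in $r$. The length of Stage~2 is also exponential in $r$. Reducing these costs and finding the sample complexity remain open.

\appendix

\section{Useful facts}

Let $h_k$ be the normalized Hermite polynomials. For unit $w,u$ we use the classical formulas
\[
\psi_w=\sum_k(-1)^{k/2-1}\sqrt{c_k}\,h_k(w\cdot x),\qquad\ip{\psi_w}{\psi_u}=K(w\cdot u),
\]
\[
K(s)=\frac{s\arcsin s+\sqrt{1-s^2}-1}{2\pi}=\sum_kc_ks^k.
\]
Sums over degrees always run over even $k\ge2$. From $K''(s)=(2\pi)^{-1}(1-s^2)^{-1/2}$ we get
\begin{equation}\label{eq:ck}
\frac{c_{k+2}}{c_k}=\frac{(k-1)^2}{(k+1)(k+2)},\qquad c_k=\Theta(k^{-5/2}).
\end{equation}
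Put $\nu=\sum_ja_j|w_j|\delta_{\bw_j}-\sum_ia_i^*\delta_{w_i^*}$, $T_k=\int w^{\otimes k}d\nu$ and $E_k=c_k|T_k|^2$. Then $R=\int\psi_w\,d\nu$ and $\rho^2=\sum_kE_k$. Define
\[
\Phi(w)=\ip R{\psi_w},\qquad g_i=2s_i\nabla\Phi(w_i^*)+\lambda w_i^*,\qquad I=\sum_j(|w_j|^2-a_j^2).
\]
The function $\Phi$ is even and $1$-homogeneous, and $\int\Phi\,d\nu=\rho^2$.

The derivative of $w\mapsto\psi_w$ is $\psi'_w[v]=\frac12\sign(w\cdot x)\,v\cdot x-\bw\cdot v/\sqrt{2\pi}$. It has operator norm at most $1/2$, and $\psi_w=\psi'_w[w]$. In particular $|\nabla\Phi|\le\rho$. Let $\mathbf K(w,u)=(\psi'_w)^*\psi'_u$, a $d\times d$ matrix. For $F\in L^2$, let $\Lip(F)$ be the Lipschitz constant of $w\mapsto\nabla_w\ip F{\psi_w}$ on the unit sphere.

\begin{lemma}[Features]\label{lem:feat}
(i) $\|\psi'_w-\psi'_u\|=O(|\bw-\overline u|^{1/2})$, and $\mathbf K(w,u)$ is $O(1)$-Lipschitz in each of $\bw$ and $\overline u$. Hence $\Lip(\psi'_u[v])=O(|v|)$.

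(ii) Let $|e|=1$, $u\cdot e\ge0$ and $\delta=\angle(u,e)$. Put $\Gamma_u=\max\{0,-\sign(e\cdot x)\,u\cdot x\}$. Then
\[
\psi_u=\psi'_e[u]+\Gamma_u-\E\Gamma_u,\qquad\E\Gamma_u=O(|u|\delta^2),\qquad\Lip(\Gamma_u)=O(|u|\delta).
\]
On $\{w:\angle(w,e)\ge\Delta/2\}$, the local Lipschitz constant in the last bound is $O_*(|u|\delta^2)$.
\end{lemma}
\begin{proof}
The signs of $w\cdot x$ and $u\cdot x$ differ on a double wedge. In polar coordinates in the plane of $w$ and $u$, the Gaussian integral of $(v\cdot x)^2$ over this wedge is $O(|\bw-\overline u||v|^2)$. This and Cauchy--Schwarz on the wedge give (i).

In (ii), the identity is direct and $\E\Gamma_u=(|u|-u\cdot e)/\sqrt{2\pi}$. Take $|u|=1$. Then $\Gamma_u-\E\Gamma_u=\int_0^1(\psi'_{e+t(u-e)}-\psi'_e)[u-e]\,dt$, so (i) gives $\Lip(\Gamma_u)=O(\delta)$. This also proves the last claim when $\delta\ge\Delta/4$. Otherwise the segment from $e$ to $u$ stays at angle at least $\Delta/4$ from $w$. There the derivatives of $K$ up to order four are $O_*(1)$, and Taylor's theorem applies.
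\end{proof}

Write $\nabla_j$ for the gradient in $(a_j,w_j)$. A superscript $+$ denotes the value after one step.

\begin{lemma}[One step]\label{lem:step}
Let $\theta$ be dominated, $\eta(\lambda+2\sqrt L)\le1/4$ and $\theta^+=\theta-\eta\nabla L_\lambda$. Then $\theta^+$ is dominated, $I^+\le(1-\eta\lambda)I+\eta^2|\nabla L_\lambda|^2$, and
\[
L_\lambda^+\le L_\lambda-\eta\Big(1-\eta\,O\big(\Lip(R)+\sqrt L+\lambda\big)\Big)|\nabla L_\lambda|^2
+O(\eta^2)\Big(\sum_j|w_j||\nabla_jL_\lambda|+|\nabla_{\alpha,\beta}L|\Big)^2.
\]
In particular, if $L+\lambda\lesssim1$ and $\eta(N+1)$ is small, then $L_\lambda^+\le L_\lambda-\frac\eta2|\nabla L_\lambda|^2$.
\end{lemma}
\begin{proof}
Let
\[
\phi(w)=\ip{f-\tilde f_*}{\sigma(w\cdot x)}=\Phi(w)+(\alpha-\hat\alpha)|w|/\sqrt{2\pi}+(\beta-\hat\beta)\cdot w/2.
\]
For one neuron put $b=2\nabla\phi(w)$, so that $|b|\le2\sqrt L$. Then $a^+=(1-\eta\lambda)a-\eta b\cdot w$ and $w^+=(1-\eta\lambda)w-\eta ab$. Hence
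\[
|w^+|^2-(a^+)^2=(1-\eta\lambda)^2(|w|^2-a^2)+\eta^2\big(a^2|b|^2-(b\cdot w)^2\big).
\]
The last bracket is at least $-|b|^2(|w|^2-a^2)$, which gives domination. It is at most $a^2(|b|^2-(b\cdot\bw)^2)\le|\nabla_wL_\lambda|^2$, which gives the bound on $I^+$.

Next, $L^+-L=2\ip{f-\tilde f_*}{f^+-f}+\|f^+-f\|^2$. Since $|w^+-w|\le|w|/4$ and $|a|\le|w|$, the first-order Taylor remainder of $a\phi(w)$ is $O(\Lip(R)+\sqrt L)$ times the squared displacement of the neuron. The triangle inequality bounds $\|f^+-f\|^2$ by the last term in the statement. For the final claim, use $\Lip(R)=O(N+N_*)$ and Cauchy--Schwarz.
\end{proof}

The next lemma is a version of the certificate and average-neuron bounds of \citet{zg}.

\begin{lemma}[Structure]\label{lem:struct}
For all vectors $u_i$ we have $\|\sum_i\psi'_{w_i^*}[u_i]\|^2\gtrsim\sum_i|u_i|^2$. If $\theta$ is dominated, then
\[
\Omega(D_2)\le N-N_*+O_*(\rho),\qquad|v_i|\lesssim\rho+D_2.
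\]
\end{lemma}
\begin{proof}
Choose an even $\ell=O_*(1)$ such that $(m_*\ell)^{10}\cos^{\ell-2}(\Delta/2)$ is below a sufficiently small absolute constant. Let $\tau(w)=|w|\bw^{\otimes\ell}$ and $\mathcal Au=\sum_i\tau'_{w_i^*}[u_i]$. For unit $e$, the tensor $\tau'_e[u]$ is $(e\cdot u)e^{\otimes\ell}$ plus the $\ell$ tensors obtained from $e^{\otimes\ell}$ by replacing one factor with $u-(e\cdot u)e$. So the diagonal blocks of $\mathcal A^*\mathcal A$ dominate the identity, and the other blocks have norm at most $(\ell+1)^2\cos^{\ell-2}\Delta$. Therefore $|\mathcal Au|^2\ge|u|^2/2$.

The degree-$\ell$ part of $\sum_i\psi'_{w_i^*}[u_i]$ has squared norm $c_\ell|\mathcal Au|^2$, which proves the first claim. Taylor's theorem gives $T_\ell=\mathcal Av+O(\ell^2D_2)$, and $|T_\ell|\lesssim\rho$. This bounds $v_i$.

Let $q(w)=(\sum_is_iw_i^{*\otimes\ell}+Q)\cdot\tau(w)$, where $Q$ is the tensor of least norm for which $\nabla q(w_i^*)=s_iw_i^*$ for all $i$. The bound on $\mathcal A$ gives $|Q|=O(m_*^{3/2}\ell\cos^{\ell-1}\Delta)$. Let $w$ be a unit vector with nearest teacher $w_i^*$, at angle $\delta$. Since $q$ is even, assume $w\cdot w_i^*\ge0$. The geodesic from $w_i^*$ to $w$ stays at angle at least $\Delta/2$ from the other teachers. Along it, $q(u)-s_i(u\cdot w_i^*)^\ell$ vanishes to first order at $w_i^*$ and has second derivative at most $1/5$ in absolute value. Hence $|q(w)|\le\cos^2\delta+\delta^2/10\le1-\delta^2/4$ and $s_iq(w)\ge-1/4$. Now
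\[
N-N_*-\int q\,d\nu=\sum_j|w_j|^2\Big[\tfrac12(1-|t_j|)^2+|t_j|\big(1-\sign(t_j)q(\bw_j)\big)\Big].
\]
For $j\in\cT_i$ the bracket is $\Omega(d_j^2)$ if $s_it_j\ge1/2$, and at least $1/8$ otherwise. Finally, $|\int q\,d\nu|\lesssim|T_\ell|\lesssim\rho$.
\end{proof}

\section{Stage 1: first gradient step}\label{app:s1}

\begin{proof}[Proof of Lemma~\ref{lem:s1}]
Initially $f=0$, and $\tilde f_*$ is orthogonal to affine functions. So $(\alpha,\beta)$ does not move. Consider a neuron $(a,w)$, and let $\xi$ be $\sqrt d$ times the projection of $\bw$ on $S_*$. Since $\eta_1\lambda_1=1$,
\[
w^+=-2\eta_1a\nabla\Phi(w),\qquad a^+=-2\eta_1w\cdot\nabla\Phi(w).
\]
In particular $|a^+|\le|w^+|/\sqrt m$. With $z_i=\bw\cdot w_i^*$,
\[
-\nabla\Phi(w)=\frac1{2\pi}\sum_ia_i^*\Big[\arcsin(z_i)w_i^*+\big(\sqrt{1-z_i^2}-1\big)\bw\Big].
\]
It follows that $|w^+|\lesssim\eta_1|\xi|$ and $w^+=\pm\frac{\eta_1}\pi\big(H\xi+O_*(|\xi|^2/\sqrt d)\big)$.

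The moments of $|\xi|^2$ are at most those of a $\chi_r^2$ variable, so $\E e^{|\xi|^2/4}\le2^{r/2}$. By Markov's inequality, $\sum_{j\le m/2}|\xi_j|^2\le2rm$ except with probability $e^{-m/4}$. On this event $|W^+|^2\lesssim N_0$ and $|a^+|^2+\sum_j|a_j^+||w_j^+|\lesssim N_0/\sqrt m\le1$. These give the bounds on $N$, $|a|$ and $L$.

Let $J_i=\{j\le m/2:|\xi_j-\kappa H^\dagger w_i^*|\le\eps_0\}$, and note that $|\kappa H^\dagger w_i^*|\le1$. For $j\in J_i$ we have $w_j^+=\pm\frac{\eta_1}\pi(\kappa w_i^*+O_*(\eps_0))$. This gives the angle and norm bounds, and hence disjointness. The density of $\xi$ is proportional to $(1-|\xi|^2/d)^{(d-r-2)/2}$. Its maximum is at least $\Omega(1)^r$, because $|\xi|^2\le2r$ with probability at least $1/2$. On $|\xi|\le2$ the density is within a constant factor of its maximum. So $\Pr[j\in J_i]\ge\Omega(\eps_0/\sqrt r)^r\ge\eps_0^{2r}$. By a Chernoff bound, the total failure probability is at most $e^{-m/4}+m_*\exp(-\eps_0^{2r}m/16)\le\delta$.
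\end{proof}

\section{Landscape of the population loss: proof of Theorem~\ref{thm:land}}\label{app:land}

\subsection{Approximate stationarity}

Let $M=1+N+N_*$, which bounds $\sum_j|a_j||w_j|+N_*$. We measure stationarity by
\[
\Xi=\sum_j|a_j||w_j|\,\big|2\sign(a_j)\nabla\Phi(w_j)+\lambda\bw_j\big|.
\]

\begin{lemma}\label{lem:stat}
(i) $\Xi+\lambda\sum_j\big||w_j|^2-a_j^2\big|\le O(N+1)|\nabla L_\lambda|$.

(ii) If $\rho\le\bar\rho\le(P_*\log(3+N))^{-C}$, with $\bar\rho>0$ and $C$ a large absolute constant, then $|g_i|\lesssim\Xi+\lambda\bar\rho^{1/5}+\bar\rho^{11/10}$.
\end{lemma}
\begin{proof}
(i) We have
\[
\lambda(|w_j|^2-a_j^2)=w_j\cdot\nabla_{w_j}L_\lambda-a_j\nabla_{a_j}L_\lambda,\qquad
\nabla_{w_j}L_\lambda=2a_j\nabla\Phi(w_j)+\lambda w_j+O(|a_j||\nabla_{\alpha,\beta}L|).
\]
The $j$th term of $\Xi$ is at most $|w_j||2a_j\nabla\Phi(w_j)+\lambda w_j|+\lambda\big||w_j|^2-a_j^2\big|$. Sum over $j$ and apply Cauchy--Schwarz.

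(ii) Take an even $q=\Theta(\bar\rho^{-1/2})$. Then $|\int(w\cdot w_i^*)^qd\nu|\le|T_q|\le\rho/\sqrt{c_q}=O(\bar\rho^{3/8})$. Atoms at angle at least $\bar\rho^{1/5}$ from $w_i^*$, which include the other teachers, contribute at most $M\exp(-\Omega(\bar\rho^{-1/10}))$. So the students with sign $s_i$ within that angle have $\sum|a_j||w_j|\ge|a_i^*|/2$. One of them satisfies $|2s_i\nabla\Phi(w_j)+\lambda\bw_j|\le2\Xi/|a_i^*|$. The claim follows because $\nabla\Phi$ is odd and, by Lemma~\ref{lem:feat}, $\frac12$-H\"older on the sphere with constant $O(\rho)$.
\end{proof}

For the rest of this appendix, assume the hypotheses of Theorem~\ref{thm:land} and suppose that $\Xi\le\rho^3$. By Lemma~\ref{lem:stat}(i) it suffices to reach a contradiction. Here $\tO$ hides fixed powers of $P_*+\log(M/\rho)$, and $c>0$ is an absolute constant that may decrease from line to line. We choose the constant $C$ of the theorem last, so that each factor $\tO(1)$ is absorbed by any fixed positive power of $\rho$. Lemma~\ref{lem:stat}(ii) gives
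\begin{equation}\label{eq:flat}
|\nabla\Phi(w_i^*)|\le\tO(\rho^{21/20}).
\end{equation}

Fix an even $\ell=\tO(1)$ with $m_*M\cos^\ell(\Delta/2)\le\rho^3$. For unit $w$ and even $q$ put
\[
z_i=w\cdot w_i^*,\qquad R_q^i=\int z_i^q\psi_w\,d\nu,\qquad B_i=\int z_i^\ell(w-z_iw_i^*)\cdot\nabla\Phi(w)\,d\nu.
\]
The quantity $B_i$ is half the derivative of $\rho^2$ along a dilation about $w_i^*$, cut off by $z_i^\ell$.

Let $U$ be a vector field on the sphere with $|U|\le\tO(1)$, $U(w)\cdot w\ge-\rho^3/M$, and $|U|\le\rho^3/M$ at every teacher. Then
\[
\int U\cdot\nabla\Phi\,d\nu\le\tO(\Xi)-\frac\lambda2\sum_j|a_j||w_j|\,U(\bw_j)\cdot\bw_j+\rho^4\le\tO(\rho^3).
\]
For even $q,n\ge\ell$ this applies to the fields $(1-\sum_iz_i^q)w$, $(z_i^\ell-z_i^n)^2w$ and $z_i^\ell(w-z_iw_i^*)$. For the first one, note that at most one teacher is at angle less than $\Delta/2$ from $w$. Since $w\cdot\nabla\Phi=\Phi$, we obtain
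\begin{align}
\rho^2&\le\textstyle\sum_i\ip R{R_q^i}+\tO(\rho^3),\label{eq:t1}\\
\ip R{R_{2\ell}^i-2R_{\ell+n}^i+R_{2n}^i}&\le\tO(\rho^3),\label{eq:t2}\\
B_i&\le\tO(\rho^3).\label{eq:t3}
\end{align}

\subsection{Hermite coordinates around a teacher}

Fix $i$ and drop it from the notation. Put $e=w_i^*$, $y=w-ze$ and $x_e=e\cdot x$. Split the Hermite degree as $k=p+j$, where $p$ is the degree in $x_e$ and $j$ is the degree in the other coordinates. For the rest of this appendix $j$ has this meaning. Define
\[
F_j(p)=\int z^py^{\otimes j}d\nu,\qquad\omega_j(p)=c_k\binom kj,\qquad G_j(p)=\sqrt{\omega_j(p)}\,F_j(p).
\]
By the addition formula for Hermite polynomials, the tensors $(-1)^{k/2-1}G_j(p)$ are the coefficients of $R$ in an orthonormal basis. We call $G$ the \emph{array} of $R$. The array of $R_q$ is $\sqrt{\omega_j(p)}F_j(p+q)$. Therefore $E_k=\sum_{p+j=k}|G_j(p)|^2$ and
\begin{equation}\label{eq:pair}
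\ip R{R_q}=\sum_{j,p}\sqrt{\frac{\omega_j(p)}{\omega_j(p+q)}}\;G_j(p)\cdot G_j(p+q),\qquad
\frac{\omega_j(p)}{\omega_j(p+q)}\le\frac{c_k}{c_{k+q}}\Big(\frac k{k+q}\Big)^j.
\end{equation}
For a function $F$ with Hermite components $F^{(k)}$, $k\ge2$, let $\|F\|_-^2=\sum_k\|F^{(k)}\|^2/k$.

\subsection{The residual has high degree}

\begin{lemma}\label{lem:high}
$\|R\|_-\le\rho^{1+c}$.
\end{lemma}
\begin{proof}
Let $\epsilon=\rho^{1/120}$, and let $n_0$ be the largest power of two not exceeding $\rho^{-1/60}$. Call $(j,p)$ \emph{near} if $j\le\max\{\epsilon k,4\}$. A near index remains near when $p$ increases. Let $E_k^i$ be the part of $E_k$ carried by the near indices of teacher $i$.

\emph{Step 1: different teachers share little energy.} Let $k\ge4/\epsilon$. Contracting $\ell$ slots of $T_k$ with $e$ gives a tensor of squared norm $\sum_j\binom{k-\ell}j|F_j(k-j)|^2$. Since $\binom{k-\ell}j\ge(1-\ell j/k)\binom kj$, this is at least $(1-\ell\epsilon)E_k^i/c_k$. The Gram matrix of the tensors $w_i^{*\otimes\ell}$ has norm at most $1+\rho^3$. Hence
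\begin{equation}\label{eq:share}
\textstyle\sum_iE_k^i\le(1+\rho^c)E_k\qquad(k\ge4/\epsilon).
\end{equation}

\emph{Step 2: one teacher and one scale.} Let $n\in[n_0,n_0^2]$ be a power of two. Let $\pi_q$ be probability weights on the even $q\in[n,3n]$, proportional to $n-|q-2n|$. Then $\pi_q=O(1/n)$ and $|\pi_{q+2}-\pi_q|=O(1/n^2)$. Put $\varphi(t)=\min\{t,1/t\}^{1/4}$ and $V=\sum_k\varphi(k/n)E_k^i$. We claim that
\begin{equation}\label{eq:scale}
\sum_q\pi_q\ip R{R_q}\le\sum_{k>n}E_k^i+O(V)+\rho^{2+c}.
\end{equation}
It matters that the constant in $O(V)$ is absolute. We split the sum \eqref{eq:pair} into four parts.

(a) \emph{Indices that are not near.} Here $j\ge5$, so the ratio in \eqref{eq:pair} is at most $O((1+q/k)^{-j/2})\le O((qj/k)^{-1/2})\le O((\epsilon n)^{-1/2})$. By Cauchy--Schwarz these terms contribute at most $\rho^{2+c}$.

(b) \emph{Near indices with $k>n$.} By \eqref{eq:ck} the ratio is at most $1+O(n/k)$. Degree $k$ thus contributes at most $(1+O(n/k))(E_k^i+E_{k+q}^i)/2$. The total is at most $\sum_{k>n}E_k^i+O(V)$.

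(c) \emph{Near indices with $k\le n$ and $j\ge2$.} The square root of the ratio is $O((n/k)^{1/4})$, and $\sum_q\pi_q(E_{k+q}^i)^{1/2}=O(\sqrt{V/n})$. The contribution is at most
\begin{equation}\label{eq:hardy}
O(\sqrt V)\sum_{k\le n}(nk)^{-1/4}\sqrt{E_k^i}\le O(V)\Big(\sum_{k\le n}n^{-1/4}k^{-3/4}\Big)^{1/2}=O(V).
\end{equation}

(d) \emph{Indices with $k\le n$ and $j\in\{0,1\}$.} Now $\omega_j(k-j)=\Theta(k^{j-5/2})$. For even $0\le k\le n$ let $\bar F(k)=\sum_q\pi_qF_j(k+q-j)$, which involves only degrees in $[n,4n]$. The bounds on $\pi$ and Cauchy--Schwarz give
\[
|\bar F(0)|=O(n^{3/4-j/2}\sqrt V),\qquad|\bar F(k)-\bar F(0)|=O(k\,n^{-1/4-j/2}\sqrt V).
\]
The contribution is $\sum_{k\le n}\omega_j(k-j)F_j(k-j)\cdot\bar F(k)$. Replacing $\bar F(k)$ by $\bar F(0)$ costs at most the left side of \eqref{eq:hardy}. The sum of $\omega_j(k-j)F_j(k-j)$ over \emph{all} $k$ equals $\Phi(e)$ if $j=0$, and equals the component of $\nabla\Phi(e)$ orthogonal to $e$ if $j=1$. Its tail over $k>n$ has norm at most
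\[
O(\sqrt V)\Big(\sum_{k>n}k^{j-5/2}(k/n)^{1/4}\Big)^{1/2}=O(n^{j/2-3/4}\sqrt V).
\]
So this part is $O(V)+O(n^{3/4}\rho|\nabla\Phi(e)|)$. By \eqref{eq:flat} and $n^{3/4}\le\rho^{-1/40}$, the last term is at most $\rho^{2+c}$. This proves \eqref{eq:scale}.

\emph{Step 3: summing over scales.} Sum \eqref{eq:scale} over $i$ and use \eqref{eq:t1} and \eqref{eq:share}. Degrees $k<4/\epsilon$ contribute at most $O(m_*(\epsilon n)^{-1/4}\rho^2)$ to the right side. Thus
\[
\sum_{k\le n}E_k\le O(1)\sum_k\varphi(k/n)E_k+\rho^{2+c}\qquad(n_0\le n\le n_0^2).
\]
For $n>n_0^2$ we use the trivial bound $\sum_{k\le n}E_k\le\rho^2$. Let $0<\mu\le1/8$ and $u_k=\min\{1,(n_0/k)^\mu\}$. Summing over powers of two $n\ge n_0$,
\[
\sum_{n\ge k}(n_0/n)^\mu\ge\frac{u_k}{2^\mu-1}\ge\frac{u_k}\mu,\qquad
\sum_n(n_0/n)^\mu\varphi(k/n)=O(u_k),
\]
with a constant independent of $\mu$. Consequently
\[
\frac1\mu\sum_ku_kE_k\le O(1)\sum_ku_kE_k+O(1/\mu)\big(\rho^c+n_0^{-\mu}\big)\rho^2.
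\]
Take $\mu$ to be a small enough absolute constant, and absorb the first term on the right. Since $u_k\ge1/k$, the lemma follows.
\end{proof}

\subsection{The local residual concentrates near a hyperplane}

We now suppress $j$ in arrays. Sums run over all $(j,p)$, and $\|\cdot\|$ also denotes the $\ell^2$ norm of an array. By \eqref{eq:ck}, if $A$ is the array of $R_q$, then the array of $R_{q+2}$ is
\begin{equation}\label{eq:shift}
r_pA(p+2),\qquad r_p=\frac{\sqrt{(p+1)(p+2)}}{k-1}.
\end{equation}
Define $\X A(p)=\sqrt{p+2}\,A(p+2)-\sqrt{p+1}\,A(p)$. By the recurrence $th_p=\sqrt{p+1}\,h_{p+1}+\sqrt p\,h_{p-1}$, these are, up to sign, distinct Hermite coefficients of $x_eR_q$. So $\|\X A\|\le\|x_eR_q\|$. Also, truncating at $|x_e|=\tO(1)$ and using H\"older's inequality gives
\begin{equation}\label{eq:trunc}
\|x_eF\|\le\tO(\|F\|)+\rho^3\qquad\text{whenever }\|F\|_{L^4}=O(M).
\end{equation}
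This applies to every $R_q$.

\begin{lemma}\label{lem:slab}
$\|x_eR_\ell\|+\|R_{\ell-2}\|_-\le\rho^{1+c}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:high}, $\|R\|_-\le\tau\rho$, where $\tau$ is a fixed positive power of $\rho$. Take an even $n=\Theta(\tau^{-1/4})$, so that $n\ge\ell$. The degree-$k$ part of $R_q$ has squared norm at most $(c_k/c_{k+q})E_{k+q}$. Hence, for $q\le2n$,
\begin{equation}\label{eq:Rq}
\|R_q\|_-=O(n^{7/4}\tau\rho)\le\rho^{1+c},\qquad\|R_q\|^2\le O(\rho^2)+q\|R_q\|_-^2=O(\rho^2).
\end{equation}
In the second bound we treated $k\ge q$ and $k<q$ separately. It remains to bound $\|x_eR_\ell\|$.

\emph{Step 1: $R_\ell$ is close to $R_n$.} Let $A,A'$ be the arrays of $R_q,R_{q'}$, with $q,q'\le2n$. By \eqref{eq:shift},
\[
\ip{R_{q+2}}{R_{q'}}-\ip{R_q}{R_{q'+2}}=\sum\frac{\sqrt{p+1}}{k-1}\big(\X A(p)\cdot A'(p)-A(p)\cdot\X A'(p)\big).
\]
The weight is $O(k^{-1/2})$, so \eqref{eq:trunc} and \eqref{eq:Rq} bound this by $\tO(n^{7/4}\tau\rho^2)$. Applying the estimate $O(n)$ times and then using \eqref{eq:t2},
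\[
\|R_\ell-R_n\|^2\le\ip R{R_{2\ell}-2R_{\ell+n}+R_{2n}}+\tO(n^{11/4}\tau\rho^2)\le\rho^{2+c}.
\]

\emph{Step 2: $R_n$ concentrates on the slab $|x_e|\le h$, where $h=n^{-1/4}$.} Orient the atoms of $\nu$ so that $z\ge0$. By Lemma~\ref{lem:feat}(ii), $R_n=F+\Gamma$, where $\Gamma=\int z^n\Gamma_w\,d\nu$ and $F$ is a constant plus $\psi'_e[v]$ for some $v$. If $|y|\ge n^{-3/8}$, then $z^n\le\exp(-n^{1/4}/2)$. If $|y|<n^{-3/8}$, then $\Gamma_w(x)\ne0$ outside the slab forces $|y\cdot x|\ge h/2$, which has probability $\exp(-\Omega(n^{1/4}))$. So the norm of $\Gamma$ outside the slab is at most $M\exp(-\Omega(n^{1/4}))\le\rho^3$.

Let $\Pi$ be the projection on polynomials of degree at most two. The degree-two part of $\psi'_e[v]$ has squared norm at least $c_2|v|^2$, so $\|F\|=O(\|\Pi F\|)$. By Gaussian hypercontractivity, a quadratic polynomial of unit norm has norm $O(h^{1/4})$ on the slab. Therefore
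\[
\|F\|\le O(\|\Pi R_n\|+\|\Pi\Gamma\|)\le O\big(\|R_n\|_-+h^{1/4}(\|R_n\|+\|F\|)+\rho^3\big).
\]
Thus $\|F\|\le\rho^{1+c}$, and $R_n$ has norm at most $\rho^{1+c}$ outside the slab. On the slab, $x_eR_n$ has norm $O(h\rho)$. Applying \eqref{eq:trunc} to the part of $R_n$ outside the slab, and to $R_\ell-R_n$, finishes the proof.
\end{proof}

\subsection{The dilation inequality}

\begin{lemma}\label{lem:dil}
$B_i\ge\frac32\ip R{R_\ell^i}-\rho^{2+c}$.
\end{lemma}
\begin{proof}
Put $\tilde G(p)=G(p+\ell)$. The array of $R_\ell$ is $Y(p)=b_p\tilde G(p)$, where $b_p=r_pr_{p+2}\cdots r_{p+\ell-2}$. All sums below converge absolutely, because $\sum_kkc_k<\infty$. We first record four bounds:
\begin{equation}\label{eq:four}
\begin{gathered}
\|\X Y\|\le\rho^{1+c},\qquad\|Y/\sqrt{p+1}\|\le\rho^{1+c},\\
\|\sqrt{p+1}\,(G(p+2)-G(p))\|=\tO(\rho),\qquad\|\sqrt{p+1}\,(\tilde G-G)\|=\tO(\rho).
\end{gathered}
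\end{equation}
The first two follow from Lemma~\ref{lem:slab}, using \eqref{eq:shift} and $r_p^2/(p+1)=O(1/(k+2))$. The third norm is at most $\|\X G\|+\|G\|$, which is $\tO(\rho)$ by \eqref{eq:trunc}. The fourth bound follows from the third by telescoping.

We have $\Phi(w)=\sum\omega_j(p)|w|^{1-k}z^pF_j(p)\cdot y^{\otimes j}$. On the unit sphere $y\cdot w=1-z^2$, so $y\cdot\nabla$ multiplies each term by $j-(k-1)(1-z^2)=(k-1)z^2-(p-1)$. Integrating against $z^\ell d\nu$ gives
\begin{align*}
B_i&=\sum G(p)\cdot\Big(\sqrt{(p+1)(p+2)}\,Y(p+2)-(p-1)Y(p)\Big)\\
&=2\ip R{R_\ell}+\sum\sqrt{p+1}\,G(p)\cdot\X Y(p).
\end{align*}
By \eqref{eq:four}, replacing $G$ by $\tilde G$ in the last sum costs at most $\rho^{2+c}$. Call the resulting sum $J$. It remains to prove that $2J\ge-\ip R{R_\ell}-\rho^{2+c}$.

Let $Q(p)=\tilde G(p)\cdot Y(p)=|Y(p)|^2/b_p\ge0$ and $\vartheta_p=b_{p+2}/b_p$. Square the identity $\sqrt{p+2}\,Y(p+2)=\X Y(p)+\sqrt{p+1}\,Y(p)$ and divide by $b_p$. This gives
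\begin{equation}\label{eq:J}
2J=\sum\big[(p+2)\vartheta_pQ(p+2)-(p+1)Q(p)\big]-\sum b_p^{-1}|\X Y(p)|^2.
\end{equation}
Here
\[
\vartheta_p=\frac{r_{p+\ell}}{r_p}=\Big(1+\frac\ell{p+1}\Big)^{1/2}\Big(1+\frac\ell{p+2}\Big)^{1/2}\Big(1+\frac\ell{k-1}\Big)^{-1}.
\]
Since $k-1\ge(p+1)/3$ and $\frac1{k-1}-\frac1{p+2}\le\frac3{(k-1)(p+2)}$,
\begin{equation}\label{eq:theta}
|\vartheta_p-1|\le\frac{3\ell}{p+1},\qquad(p+2)(\vartheta_p-1)\ge-\frac{9\ell}{p+1}.
\end{equation}
The array $b_p^{-1}\X Y(p)=\sqrt{p+2}\,\vartheta_p\tilde G(p+2)-\sqrt{p+1}\,\tilde G(p)$ has norm $\tO(\rho)$, by \eqref{eq:four} and \eqref{eq:theta}. So the last sum in \eqref{eq:J} is at most $\rho^{2+c}$.

In the first sum of \eqref{eq:J}, use the second bound in \eqref{eq:theta} and shift the index. For each $j$ this leaves a boundary term $-p_0Q(p_0)$, where $p_0\le2$ is the least index. The first sum is therefore at least
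\[
-\sum Q(p)-O(\ell)\sum\frac{Q(p)}{p+1}.
\]
By \eqref{eq:four} and Cauchy--Schwarz, both $\sum Q(p)/(p+1)$ and $|\sum Q(p)-\ip R{R_\ell}|=|\sum(\tilde G-G)\cdot Y|$ are at most $\rho^{2+c}$. This proves the bound on $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Combine \eqref{eq:t1} for $q=\ell$, Lemma~\ref{lem:dil} and \eqref{eq:t3}. They give $\frac32\rho^2\le\rho^{2+c}$, which is impossible. Hence $\Xi>\rho^3$, and Lemma~\ref{lem:stat}(i) gives the gradient bound. At a stationary point of $L$ we have $L=\rho^2$ by \eqref{eq:split}, which gives the last statement.
\end{proof}

\section{Stage 2: training both layers}\label{app:s2}

\begin{lemma}\label{lem:phase}
Let $\lambda$ be small, let $\theta$ be dominated, and suppose that $L_\lambda(\theta)\le(P_*\log(3+1/\lambda))^{-C}$ for a large absolute constant $C$. Then $O_*(\lambda^{-9})$ steps of gradient descent on $L_\lambda$, with a suitable step size $\eta=\Theta_*(\lambda)$, give a dominated parameter with $\zeta_\lambda\lesssim\lambda^{22/21}$.
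\end{lemma}
\begin{proof}
By induction and Lemma~\ref{lem:step}, the iterates are dominated, $N\le1/\lambda$, and each step lowers $L_\lambda$ by at least $\frac\eta2|\nabla L_\lambda|^2$. Hence within $O_*(\lambda^{-9})$ steps some iterate has $|\nabla L_\lambda|\le c\lambda^4$, where $c$ is a small absolute constant. Since $\zeta_\lambda$ does not increase, it suffices to prove the bound at this iterate.

There $\Xi+\lambda I\le\lambda^3$, by Lemma~\ref{lem:stat}(i). If $\rho\ge\lambda^{20/21}$, Theorem~\ref{thm:land} would give $|\nabla L_\lambda|\ge\Omega(\lambda^4)$, a contradiction. So Lemma~\ref{lem:stat}(ii) applies with $\bar\rho=\lambda^{20/21}$ and gives $|g_i|\lesssim\lambda^{22/21}$. From $\rho^2=\int\Phi\,d\nu$,
\[
2\rho^2+\lambda\Big(\sum_j|a_j||w_j|-N_*\Big)
=\sum_j|a_j||w_j|\big(2\sign(a_j)\Phi(\bw_j)+\lambda\big)-\sum_i|a_i^*|\,w_i^*\cdot g_i.
\]
The right side is at most $\Xi+O_*(\lambda^{22/21})$. Finally, $L-\rho^2\le|\nabla L_\lambda|^2$ and $N-\sum_j|a_j||w_j|\le I$.
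\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:s2}]
Write $\lambda=\lambda_2$ and $\eta=\eta_2$, and count time from the start of Stage~2. Initially $L_\lambda\lesssim1$. By induction and Lemma~\ref{lem:step}, $L_\lambda$ decreases, $N\lesssim1/\lambda$, and $\eta\sum_t|\nabla L_\lambda(\theta_t)|^2\lesssim1$. Let $T=\lceil1/(\eta\eps_0)\rceil$. By Cauchy--Schwarz, $|W_t-W_0|^2\lesssim1/\eps_0$ for $t\le T$.

Write $u=(a,\alpha,\beta)$. We construct a comparison point $\bar u$ from $W_0$. Put $\bar a_j=a_i^*/(|J_i||w_j|)$ for $j\in J_i$ and $\bar a_j=0$ otherwise, and let $(\bar\alpha,\bar\beta)$ be optimal for $(\bar a,W_0)$. Lemma~\ref{lem:s1} gives
\[
|\bar a|^2\lesssim\frac1{\eps_0^{2r}N_0}=\eps_0^3,\qquad|\bar u|\lesssim1,\qquad L(\bar u,W_0)\lesssim\eps_0^2.
\]
Replacing $W_0$ by $W_t$ changes this network by at most $|\bar a||W_t-W_0|\lesssim\eps_0$ in $L^2$. Also $\lambda|W_t|^2\lesssim\eps_0$. Thus $L_\lambda(\bar u,W_t)\lesssim\eps_0$ for $t\le T$. Since $L_\lambda$ is convex in $u$,
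\[
|u_{t+1}-\bar u|^2\le|u_t-\bar u|^2-2\eta\big(L_\lambda(\theta_t)-L_\lambda(\bar u,W_t)\big)+\eta^2|\nabla L_\lambda(\theta_t)|^2.
\]
Summing over $t<T$ and using monotonicity gives $L_\lambda(\theta_T)\lesssim\eps_0$.

We have $\log(1/\lambda)=(2r+4)\log(1/\eps_0)$ and $r\le P_*$. So Lemma~\ref{lem:phase} applies to $\theta_T$ when $\eps_0$ is small. Its conclusion gives $L\le L_\lambda=\zeta_\lambda+\lambda N_*\lesssim\lambda$ and $N-N_*\le\zeta_\lambda/\lambda\lesssim\lambda^{1/21}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}(ii)]
A run with weight decay $\lambda\le\lambda_2$ ends with $L\le L_{\lambda/2}\le L_\lambda\lesssim\lambda$. So Lemma~\ref{lem:phase} applies again with $\lambda/2$. Continue until $\lambda/\eps$ is small, and add up the lengths of the runs.
\end{proof}

\section{Stage 3: nearly linear local convergence}\label{app:s3}

\subsection{Basic estimates}

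In this appendix $\theta$ is dominated, $(\alpha,\beta)=(\hat\alpha,\hat\beta)$, and $\lambda$ is small. Thus $L=\rho^2$ and $\nabla_{\alpha,\beta}L=0$. Lemma~\ref{lem:step} therefore applies to a step on $(a,W)$, and the following head step can only lower the loss.

By Lemma~\ref{lem:struct}, $\zeta_\lambda\ge\rho^2-O_*(\lambda\rho)$. So $\zeta_\lambda\lesssim\lambda^2$ implies $\rho\lesssim\lambda$. Since $\zeta_{\lambda/2}=(\zeta_\lambda+\rho^2)/2$, there is a constant $1\le A\lesssim1$ such that
\begin{equation}\label{eq:halve}
\zeta_\lambda\le\lambda^2\quad\Longrightarrow\quad\zeta_{\lambda/2}\le A(\lambda/2)^2.
\end{equation}
Call $\theta$ \emph{regular} if $\zeta_\lambda\le A\lambda^2$. Put $g=(g_i)_i$ and
\[
u_j=\frac{\nabla_jL_\lambda}{|w_j|}=\big(2\Phi(\bw_j)+\lambda t_j,\ 2t_j\nabla\Phi(w_j)+\lambda\bw_j\big),\qquad
u_i^*=(s_i\,w_i^*\cdot g_i,\ g_i).
\]
Because $\Phi$ is even, replacing $w_j$ by $-w_j$ commutes with a step. When analyzing one step we may thus assume $w_j=w_j^\pm$. By Lemma~\ref{lem:feat}(ii), with each $\Gamma_{w_j}$ taken relative to the nearest teacher,
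\begin{equation}\label{eq:dec}
R=\sum_i\psi'_{w_i^*}[v_i]+\sum_ja_j(\Gamma_{w_j}-\E\Gamma_{w_j}).
\end{equation}
At a regular point, Lemmas~\ref{lem:feat} and~\ref{lem:struct} give, for $j\in\cT_i$,
\begin{equation}\label{eq:reg}
\begin{gathered}
N\lesssim1,\qquad\rho+D_2+|v_i|+|g|+|u_j|\lesssim\lambda,\qquad\Lip(R)\lesssim\lambda+D_1\lesssim\sqrt\lambda,\\
|u_j-u_i^*|\lesssim(\lambda+D_1)d_j,\qquad\Big|\sum_{j\in\cT_i}|w_j|^2-|a_i^*|\Big|\lesssim\lambda+D_1.
\end{gathered}
\end{equation}
The last bound is obtained by expanding $s_iw_i^*\cdot v_i$.

\subsection{Clusters contract}

Let $\delta_0=\Delta/100$. Let $\chi$ equal $1$ on $[0,\delta_0/2]$, vanish on $[\delta_0,\infty)$, and be linear in between. For $j\in\cT_i$ put
\[
p_j=|w_j|^2\chi(d_j),\qquad y_j=\frac{w_j}{w_j\cdot w_i^*}-w_i^*,\qquad
S_i=\sum_{j,k\in\cT_i}p_jp_k|y_j-y_k|,\qquad S=\sum_iS_i.
\]
Terms of weight zero are omitted. Fix $i$, write $e=w_i^*$, and define, with sums over $\cT_i$,
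\[
p=\sum p_j,\qquad\Sigma=\sum p_j|y_j|,\qquad\bar y=\sum p_jy_j,\qquad\Gamma=\sum p_j\Gamma_{e+y_j}\ge0.
\]
The triangle inequality gives $p(\Sigma-|\bar y|)\le S_i\le2p\Sigma$. At a regular point, the neurons with $d_j>\delta_0/2$ have $\sum|w_j|^2\lesssim\lambda$. Hence $p=\Theta_*(1)$. Also, $\bar y$ differs by $O_*(D_2)$ from the projection of $s_iv_i$ on $e^\perp$, so $|\bar y|\lesssim\lambda$. Since $I=\sum_j|w_j|^2(1-t_j^2)$, it follows that
\begin{equation}\label{eq:equiv}
S+I\lesssim D_1\lesssim S+I+\lambda.
\end{equation}

The function $V(y)=\frac12\E[\Gamma\,|(e+y)\cdot x|]$ on $e^\perp$ is convex. Let $n_{jk}$ be the unit vector along $y_j-y_k$, or zero if $y_j=y_k$, and put
\[
\mathcal C_i=\sum_{j,k}p_jp_k\,n_{jk}\cdot\big(\nabla V(y_j)-\nabla V(y_k)\big)\ge0.
\]

\begin{lemma}\label{lem:contract}
If $|\bar y|\le\Sigma/2$, then $\mathcal C_i\ge\Omega(p\Sigma^2)$. Hence $\mathcal C_i\ge\Omega_*(S_i^2)-O_*(\lambda^2)$ at every regular point.
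\end{lemma}
\begin{proof}
Write $x=\xi-te$ with $\xi\perp e$, and let $X_j=\xi\cdot y_j$. For fixed $\xi$, the function $\Gamma(t)$ equals $\sum p_j(X_j-t)_+$ for $t>0$ and $\sum p_j(t-X_j)_+$ for $t<0$. Differentiating $V$ gives
\[
\mathcal C_i=\sum_{j,k}p_jp_k\,\E\big[\Gamma(t)\,|\xi\cdot n_{jk}|\,\mathbf 1\{t\text{ lies between }X_j\text{ and }X_k\}\big].
\]
We first drop the factor $|\xi\cdot n_{jk}|$ and the Gaussian density of $t$. With $P(t)=\sum p_j\mathbf 1\{X_j>t\}$, what remains is the expectation of
\[
\mathcal I(\xi)=\int\Gamma(t)\,2P(t)(p-P(t))\,dt.
\]
We have $\Gamma'=-P$ for $t>0$ and $\Gamma'=p-P$ for $t<0$. If $P(0)\le p/2$, the integral over $t>0$ is at least $p\,\Gamma(0+)^2/2$. Otherwise the integral over $t<0$ is at least $p\,\Gamma(0-)^2/2$. The smaller of $\Gamma(0\pm)$ is $\frac12(\sum p_j|X_j|-|\xi\cdot\bar y|)$. By Jensen's inequality,
\[
\E\mathcal I\ge\frac{p(\Sigma-|\bar y|)^2}{4\pi}\ge\frac{p\Sigma^2}{16\pi}.
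\]
The range $|t|>1$ contributes at most $p\,\E[\Gamma(1)^2+\Gamma(-1)^2]\le p\,\E(\sum p_jX_j^2)^2\le12\delta_0^2p\Sigma^2$, because $|y_j|\le2\delta_0$. The terms with $|\xi\cdot n_{jk}|\le10^{-3}$ contribute at most $10^{-3}S_i\,\E\sup_t\Gamma\le2\cdot10^{-3}p\Sigma^2$. After removing both, $\Omega(p\Sigma^2)$ remains, and on what remains the two dropped factors are $\Omega(1)$. This proves the first claim. If $|\bar y|>\Sigma/2$ at a regular point, then $S_i\lesssim\lambda$, and the second claim follows from $\mathcal C_i\ge0$.
\end{proof}

\begin{lemma}[Potential]\label{lem:pot}
There are constants $1\le C_1,C_2\lesssim1$ such that $Z=S+2C_1I$ has the following property. If $\theta$ is regular, $\eta|g|\le\lambda$, and $\eta(\lambda+D_1)^2/\lambda$ is small, then a step of size $\eta$ gives
\[
Z^+\le(1-\eta\lambda/2)Z+C_2\eta\lambda^2.
\]
\end{lemma}
\begin{proof}
The hypotheses make $\eta(\lambda+D_1)$ small. By \eqref{eq:reg}, the relative displacement $\eta|u_j|$ is both $O_*(\eta\lambda)$ and $O(\lambda+d_j)$. Fix $i$. Consider the neurons that have positive weight in $S_i$ before or after the step. At both times they lie in $\cT_i$ and have $d_j\le2\delta_0$.

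\emph{Weights.} For these neurons, $|p_j^+-p_j|\lesssim\eta\lambda|w_j|^2$ and $|y_j^+|=O(d_j+\lambda)$. So using the old weights in $S_i^+$ costs $O_*(\eta\lambda(D_1+\lambda))$.

\emph{Positions.} Let $\nabla^\perp\Phi$ be the component of $\nabla\Phi$ orthogonal to $e$. The update gives exactly
\[
y_j^+-y_j=-\frac{2\eta a_j}{w_j^+\cdot e}\Big(\nabla^\perp\Phi(e+y_j)-\big(e\cdot\nabla\Phi(e+y_j)\big)y_j\Big).
\]
Here $a_j/(w_j^+\cdot e)=s_i+O(d_j+\lambda)$ and $|\nabla\Phi|\lesssim\lambda$.

We now compare $R$ with $s_i\Gamma$, using \eqref{eq:dec} and Lemma~\ref{lem:feat}. On $|y|\le4\delta_0$, the gradient of $y\mapsto\ip{R-s_i\Gamma}{\psi_{e+y}}$ is $O_*(\lambda)$-Lipschitz, for the following reasons.
\begin{itemize}
\item Each term $\psi'_{w_{i'}^*}[v_{i'}]$ contributes $O(|v_{i'}|)$.
\item A neuron $l\notin\cT_i$ contributes $O_*(|w_l|^2d_l^2)$, by the last claim of Lemma~\ref{lem:feat}.
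\item A neuron $l\in\cT_i$ with $d_l>\delta_0/2$ contributes $O(|w_l|^2)=O_*(|w_l|^2d_l^2)$.
\item Any other neuron contributes through $(a_l\,w_l\cdot e-s_ip_l)\Gamma_{e+y_l}$. The coefficient is $O(|w_l|^2d_l)$, and $\Lip(\Gamma_{e+y_l})=O(d_l)$.
\end{itemize}
Moreover, $V(y)=\ip\Gamma{\psi_{e+y}}+|e+y|\,\E\Gamma/\sqrt{2\pi}$ and $\E\Gamma\lesssim\lambda$. It follows that $\nabla V$ is globally $O_*(\lambda+D_1)$-Lipschitz, and that
\[
y_j^+=y_j-2\eta\nabla V(y_j)+b+O_*\big(\eta\lambda(d_j+\lambda)\big)
\]
for a vector $b$ that does not depend on $j$.

\emph{Contraction.} Let $F=\nabla V(y_j)-\nabla V(y_k)$. Co-coercivity of the gradient of a smooth convex function gives $2\eta|F|^2\le(y_j-y_k)\cdot F$. Hence $|y_j-y_k-2\eta F|\le|y_j-y_k|-\eta\,n_{jk}\cdot F$. Summing over pairs,
\[
S_i^+\le S_i-\eta\,\mathcal C_i+O_*\big(\eta\lambda(D_1+\lambda)\big).
\]
By Lemma~\ref{lem:contract} and \eqref{eq:equiv}, there is a constant $1\le C_1\lesssim1$ with
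\[
S^+\le S-\Omega_*(\eta S^2)+C_1\eta\lambda(S+I+\lambda).
\]

\emph{Imbalance.} By \eqref{eq:reg} and the hypotheses, $\eta^2|\nabla L_\lambda|^2\lesssim\eta^2|g|^2+\eta^2(\lambda+D_1)^2D_2\lesssim\eta\lambda^2$. Lemma~\ref{lem:step} gives $I^+\le(1-\eta\lambda)I+O_*(\eta\lambda^2)$. Add $2C_1$ times this to the bound on $S^+$, and use $\Omega_*(S^2)\ge(C_1+\frac12)\lambda S-O_*(\lambda^2)$.
\end{proof}

Call $\theta$ \emph{tight} if it is regular and $Z\le8C_2\lambda$. By \eqref{eq:equiv}, a tight point has $D_1\lesssim\lambda$.

\subsection{Gradient lower bound and short steps}

\begin{lemma}[Gradient lower bound]\label{lem:grad}
If $\theta$ is tight and $\zeta_\lambda\ge\lambda^2/2$, then $|\nabla L_\lambda|^2\gtrsim\lambda^3$.
\end{lemma}
\begin{proof}
Let $h(a,w)=2a\Phi(w)+\frac\lambda2(a^2+|w|^2)$, $h_j=h(t_j,\bw_j)$ and $h_i^*=h(s_i,w_i^*)$. Then
\begin{equation}\label{eq:gap}
\zeta_\lambda\le2\rho^2+\lambda(N-N_*)=\sum_j|w_j|^2h_j-\sum_i|a_i^*|h_i^*.
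\end{equation}
Put $G=|\nabla L_\lambda|$, so that $G^2=\sum_j|w_j|^2|u_j|^2$. The function $h$ is $2$-homogeneous and $\nabla h(t_j,\bw_j)=u_j$. Hence $|h_j|\le|u_j|$.

Fix a small $\delta_1=\Theta_*(1)$. The neurons with $d_j>\delta_1$ have $\sum|w_j|^2\lesssim\lambda/\delta_1$, so they contribute $O_*(G\sqrt{\lambda/\delta_1})$ to \eqref{eq:gap}. For the other $j\in\cT_i$, Taylor's theorem and $\Lip(R)\lesssim\lambda$ give
\[
|h_j-h_i^*|\le|u_j|d_j+O_*(\lambda d_j^2).
\]
Their weights $|w_j|^2$ sum to $|a_i^*|+O_*(\lambda/\delta_1)$. Averaging over them gives $|h_i^*|\lesssim G+\lambda^2$. They also satisfy $\sum|w_j|^2|u_j|d_j\le G\sqrt{D_2}$ and $\sum|w_j|^2d_j^2\le\delta_1D_1$. Thus, with constants independent of $\delta_1$,
\[
\zeta_\lambda\lesssim G\sqrt{\lambda/\delta_1}+\delta_1\lambda^2+(\lambda/\delta_1)(G+\lambda^2).
\]
Since $\delta_1$ and $\lambda/\delta_1$ are small, $\zeta_\lambda\ge\lambda^2/2$ forces $G\gtrsim\lambda^{3/2}$.
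\end{proof}

\begin{lemma}[Short steps]\label{lem:fast}
Let $\eta_3=\Theta_*(1)$ be small. There are $n_{\rm S},C_3\lesssim1$ such that, after $\lceil n_{\rm S}\log(1/\lambda)\rceil$ consecutive short steps taken from tight points, $|g|\le C_3\lambda^2$.
\end{lemma}
\begin{proof}
Up to a constant vector, $\nabla\Phi(w_i^*)=\sum_ja_j(\psi'_{w_i^*})^*\psi_{w_j}$. The map $w\mapsto(\psi'_{w_i^*})^*\psi_w$ is $1$-homogeneous, and its derivative $\mathbf K(w_i^*,w)$ is Lipschitz in $\bw$. Writing $u_j=(u_j^a,u_j^w)$, we get
\[
g_i^+=g_i-2\eta_3s_i\sum_j|w_j|^2\,\mathbf K(w_i^*,w_j)\big(u_j^a\bw_j+t_ju_j^w\big)+O(\eta_3^2|\nabla L_\lambda|^2).
\]
For $j\in\cT_{i'}$, replace $(t_j,\bw_j,u_j)$ by $(s_{i'},w_{i'}^*,u_{i'}^*)$. Then replace $\sum_{j\in\cT_{i'}}|w_j|^2$ by $|a_{i'}^*|$. By \eqref{eq:reg} and tightness, the total error is $O_*(\lambda^2)$. Thus
\[
g^+=g-2\eta_3\mathcal G\mathcal Mg+O_*(\lambda^2).
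\]
Here $\mathcal G$ has blocks $s_is_{i'}\mathbf K(w_i^*,w_{i'}^*)$, and $\mathcal M$ is block diagonal with blocks $|a_i^*|(I_d+w_i^*w_i^{*\top})$. Both matrices are positive definite with eigenvalues $\Theta_*(1)$. For $\mathcal G$ this is Lemma~\ref{lem:struct}. Hence $|\mathcal M^{1/2}g^+|\le(1-\Omega_*(1))|\mathcal M^{1/2}g|+O_*(\lambda^2)$. Initially $|g|\lesssim\lambda$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:s3}}

\begin{proof}
We choose the constants in the order $A$, $(C_1,C_2)$, $\eta_3$, $(n_{\rm S},C_3)$, $\gamma$, $n_{\rm L}$, $\lambda_3$.

After the first head step, $\zeta_{\lambda_3}\le\lambda_3^2$. Lemma~\ref{lem:struct} gives $D_2\lesssim\lambda_3^3$, so $Z\lesssim D_1\lesssim\lambda_3^{3/2}$. The starting point is therefore tight. We show by induction that every step preserves tightness and satisfies
\begin{equation}\label{eq:prog}
\zeta_\lambda^+\le\max\{\zeta_\lambda-\Omega_*(\eta\lambda^3),\ \lambda^2\},\qquad
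Z^+-2C_2\lambda\le(1-\eta\lambda/2)(Z-2C_2\lambda).
\end{equation}
Domination is preserved by Lemma~\ref{lem:step}, so \eqref{eq:prog} implies that the next point is tight.

\emph{Short steps.} Since $|g|+D_1\lesssim\lambda$ and $\eta_3$ is small, Lemma~\ref{lem:pot} applies. Lemma~\ref{lem:step} gives $\zeta_\lambda^+\le\zeta_\lambda-\frac{\eta_3}2|\nabla L_\lambda|^2$. With Lemma~\ref{lem:grad}, this proves \eqref{eq:prog}.

\emph{Long steps.} Let $\eta=\gamma/\lambda$. By Lemma~\ref{lem:fast}, $|g|\le C_3\lambda^2$. So Lemma~\ref{lem:pot} applies when $\gamma$ is small. By \eqref{eq:reg},
\[
\Lip(R)+\sqrt L\lesssim\lambda,\qquad\sum_j|w_j||\nabla_jL_\lambda|=\sum_j|w_j|^2|u_j|\lesssim|g|+\lambda D_1\lesssim\lambda^2.
\]
Lemma~\ref{lem:step} now gives
\[
\zeta_\lambda^+\le\zeta_\lambda-\tfrac\eta2|\nabla L_\lambda|^2+O_*(\gamma\eta\lambda^3),
\]
with a constant independent of $\gamma$. If $\zeta_\lambda\ge\lambda^2/2$, Lemma~\ref{lem:grad} shows that the gain exceeds twice the error when $\gamma$ is small. Otherwise $\zeta_\lambda^+\le\lambda^2/2+O_*(\gamma^2\lambda^2)\le\lambda^2$. This proves \eqref{eq:prog}.

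\emph{Epochs.} Over one epoch, $\sum\eta\lambda\ge\gamma n_{\rm L}$. For a large enough $n_{\rm L}=O_*(1)$, \eqref{eq:prog} gives $\zeta_\lambda\le\lambda^2$ and $Z\le4C_2\lambda$ at the end of the epoch. The same holds after $O_*(1/\lambda)$ short steps alone. By \eqref{eq:halve}, this point is tight for $\lambda/2$. So all iterates are tight, and \eqref{eq:reg} gives the bounds in the lemma.

\emph{Convergence.} A short step moves $(a,W)$ by $O_*(\lambda)$. A long step moves it by $O_*(\lambda^{-1}(|g|+\lambda\sqrt{D_2}))=O_*(\sqrt\lambda)$. The total movement in an epoch of Algorithm~1 is therefore $O_*(\sqrt\lambda)$, which is summable over the epochs. Finally, $(\alpha,\beta)=(\hat\alpha,\hat\beta)$ is a continuous function of $(a,W)$.
\end{proof}

\end{document}
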